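# Sharp sample size exponents for kernel combined classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $g$ Bayes classifiers and $b>8g$ arbitrary classifiers are combined through a kernel of the Hamming distance between vectors of predictions. For the exponential kernel with the best smoothing parameter, the worst-case sample size needed for asymptotic optimality is shown to be $e^{(\Lambda+o(1))b}$, where $\Lambda$ is an explicit function of $\lim g/b\in(0,1/8)$. For the best nonincreasing kernel, its logarithm is shown to be asymptotic to $\frac{32}{27}(b-8g)^{3/2}/\sqrt b$ when $\sqrt{b\log b}\ll b-8g\ll b$, and to half of this for noiseless labels. These last lower bounds hold even if the kernel is chosen anew for each point to be classified.

**Keywords:** Combined classifier, Hamming distance, sample size, lower bound, covering lemma.

## 1 Introduction

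This article asks how much data a kernel combined classifier needs when most of the classifiers that it combines are unreliable. A rule of the consensus type labels a new point by a vote among the observations on which $M$ individual classifiers behave as they do at that point. In the rules of Mojirsheibani (1999) and Balakrishnan and Mojirsheibani (2015), an observation votes only if all $M$ predictions match. Mojirsheibani and Kong (2016) weight each vote by a kernel of the number of mismatches, in order to limit the damage done by poor classifiers, and select the smoothing parameter by resubstitution. They establish asymptotic optimality for fixed $M$. They also give a sufficient sample size that is exponential in $M$, which they expect to be pessimistic. Their argument reduces to the unsmoothed rule, so it does not reveal what smoothing can achieve.

Kernel weights also appear in Mojirsheibani (2000), and related rules are studied by Biau et al. (2016), Fischer and Mougeot (2019), and Mojirsheibani and Pouliot (2021). The earlier result closest to our question is Theorem 1 of Cholaquidis et al. (2016). It shows, for fixed $M$, that a window rule is consistent if more than half of the individual classifiers converge to the Bayes rule. To our knowledge, this literature does not determine how the necessary sample size depends on the share of good classifiers.

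We study a pool of $g$ Bayes classifiers and $b>8g$ arbitrary ones. With resubstitution, more than $2^b$ observations are needed in the worst case, whatever $g$ is. For the exponential kernel with the best smoothing parameter, we find the exact exponent for every limiting ratio $g/b\in(0,1/8)$. This exponent tends to zero linearly as $g/b\uparrow1/8$. We then show that the best nonincreasing kernel obeys a three-halves power law instead, and we identify its constant in the range $\sqrt{b\log b}\ll b-8g\ll b$.

The upper bounds rest on sharp forms of the covering lemma of Devroye and Krzyżak (1989). We use the link between covering sums and minimal energy that underlies the maximum diversity theorem of Leinster and Meckes (2016). Energies are bounded by the averaging argument of Johnson (1962), and by polynomial minorants in the manner of Yudin (1993) together with the moment inequality of Sidelnikov (1974). The lower bound for general kernels uses a random tree of hubs, that is, of points close to many others, in the terminology of Radovanović et al. (2010).

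Section 2.1 contains the results, of which Theorem 2 is the main one. Section 2.2 evaluates them in some examples. The proofs are collected in Section 3.

## 2 Kernel combined classifiers with many poor members

### 2.1 Methodology

Let $(\mathbf X,Y)$ be a random pair, where $\mathbf X$ is a Euclidean vector with law $\mu$ and $Y\in\{0,1\}$. Put $\eta(\mathbf x)=P\{Y=1|\mathbf X=\mathbf x\}$, and let $\psi_B=I\{\eta>1/2\}$ be the Bayes classifier. We condition on the subsample used to build the individual classifiers and regard them as fixed functions $\boldsymbol\psi=(\psi_1,\dots,\psi_M)$. The remaining data are iid copies $(\mathbf X_i,Y_i)$, $i=1,\dots,\ell$, of $(\mathbf X,Y)$.

Let $d_i(\mathbf x)$ be the Hamming distance between $\boldsymbol\psi(\mathbf x)$ and $\boldsymbol\psi(\mathbf X_i)$. For a weight function $w\ge0$, consider

$$\phi_w(\mathbf x)=I\Big\{\sum_{i=1}^{\ell}(2Y_i-1)\,w(d_i(\mathbf x))>0\Big\}.\tag{1}$$

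The rule of Mojirsheibani and Kong (2016) has $w(d)=\mathcal K(d/h)$. We call (1) a *monotone rule* if $w$ is nonincreasing, and we allow $w$ to depend on the data, on the distribution, and on $\mathbf x$. This covers every nonincreasing kernel with any global or local choice of $h$. It also covers nearest neighbor rules that retain tied neighbors.

Performance is measured by the excess error given the data,

$$\mathcal E(\phi)=\int|2\eta-1|\,I\{\phi\ne\psi_B\}\,d\mu .\tag{2}$$

Let $\mathcal P(g,b)$ be the class of all problems, each consisting of a distribution and $M=g+b$ classifiers, in which at least $g$ of the classifiers equal $\psi_B$. Let $\mathcal P_0(g,b)$ be the subclass with $Y=\psi_B(\mathbf X)$ almost surely. For $g\ge1$, the best individual classifier and the best combined classifier both attain the Bayes error. Thus $E\,\mathcal E(\phi)\to0$ is asymptotic optimality in both senses considered by Mojirsheibani and Kong (2016).

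We start with the exponential kernel of Aitchison and Aitken (1976). Write $\phi^\beta$ for (1) with $w(d)=e^{-\beta d}$, so that $\beta=1/h$, and let $\phi^\infty$ be the unsmoothed rule. Define

$$C(\beta)=1+\frac{\tanh(\beta/4)}{1+e^{\beta}} .\tag{3}$$

We shall see that $\beta^{-1}\log C(\beta)$ decreases strictly from $1/8$ to $0$ on $(0,\infty)$. For $0<\gamma<1/8$ we may therefore define $\beta_\gamma>0$ and $\Lambda(\gamma)$ by

$$C(\beta_\gamma)=e^{\gamma\beta_\gamma},\qquad \Lambda(\gamma)=\log\frac{2}{1+e^{-\beta_\gamma}} .\tag{4}$$

**Theorem 1**

*(i) For all $g,b,\ell\ge1$ and $\beta>0$,*

$$\sup_{\mathcal P(g,b)}E\,\mathcal E(\phi^\beta)\le e^{-\beta g}C(\beta)^b+\frac{2}{\sqrt\ell}\Big(\frac{2}{1+e^{-\beta}}\Big)^{b/2}.\tag{5}$$

*Now let $b\to\infty$, $\ell\to\infty$ and $g/b\to\gamma\in(0,1/8)$, and fix $\tau\in(0,1)$.*

*(ii) If $\log\ell\ge(1+\tau)\Lambda(\gamma)b$, then (5) tends to zero for some $\beta=\beta(\gamma,\tau)$.*

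*(iii) If $\log\ell\le(1-\tau)\Lambda(\gamma)b$, then there are problems in $\mathcal P(g,b)$ for which*

$$\liminf E\inf_{0\le\beta\le\infty}\mathcal E(\phi^\beta)>1/600 .$$

Since the infimum is inside the expectation, part (iii) applies to every data-driven choice of $h$. The next question is how much more can be gained by changing the kernel. Let $b\to\infty$, let $g$ depend on $b$, and assume:

(A1) $(b-8g)/b\to0$.

(A2) $(b-8g)/\sqrt{b\log b}\to+\infty$.

Put

$$\Phi=\frac{16}{27}\,\frac{(b-8g)^{3/2}}{\sqrt b}.\tag{6}$$

**Theorem 2** *Assume (A1) and (A2), let $\ell\to\infty$, and fix $\tau\in(0,1)$.*

*(i) There is a nonincreasing $w$, depending only on $g$, $b$ and $\tau$, such that*

$$\sup_{\mathcal P(g,b)}E\,\mathcal E(\phi_w)\to0\quad\text{if }\log\ell\ge(2+\tau)\Phi,$$

$$\sup_{\mathcal P_0(g,b)}E\,\mathcal E(\phi_w)\to0\quad\text{if }\log\ell\ge(1+\tau)\Phi .$$

*(ii) If $\log\ell\le(2-\tau)\Phi$, there are problems in $\mathcal P(g,b)$ for which*

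$$\liminf E\inf_\phi\mathcal E(\phi)\ge1/10,$$

*where the infimum is over all monotone rules. If $\log\ell\le(1-\tau)\Phi$, there are problems in $\mathcal P_0(g,b)$ for which this limit inferior is at least $1/5$.*

The optimal weights are explicit. With $\Delta=1/8-g/b$, $D(t)=\Delta-2t^2$ and $\delta=\tau/10$, they are

$$w(d)=\exp\Big\{-b\int_{-\infty}^{d/b-3/8}s(t)\,dt\Big\},\qquad s(t)=\frac{128}{9}\Big\{\max(D(t),0)+\frac{\delta\Delta^2}{\Delta+t^2}\Big\}.\tag{7}$$

Almost all of the decrease in $\log w$ occurs in a narrow band around $d=3b/8$.

The following informal picture explains this shape. Suppose that the $b$ arbitrary predictions are spread over a sphere of radius $b(1/4+y)$ in class 1, and sit at its center in class 0. Then class 0 is closer to a class 1 point than a typical member of its own class is, by the amount $bD(y)$. Only unusually close neighbors can overcome this, and $-\log w$ needs a slope of $\frac{128}{9}D(y)$ to give them enough weight. Adding up these slopes gives

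$$\frac{128}{9}\,b\int\max(D,0)\,dt=\Phi .$$

Without (A1), we still obtain the order of magnitude. Let $\ell^*(g,b)$ be the least integer such that, for each $\ell\ge\ell^*$, some monotone rule has $E\,\mathcal E\le1/20$ throughout $\mathcal P(g,b)$.

**Corollary 1** *Under (A1) and (A2), $\log\ell^*\sim2\Phi$. Moreover, there are universal constants $c_1,c_2,c_3>0$ such that $c_1\Phi\le\log\ell^*\le c_2\Phi$ for all $g\ge1$ and $b$ with $b-8g\ge c_3\sqrt{b\log b}$.*

### 2.2 Numerical examples

The figures below are evaluations of the formulas above, not simulations.

*Example A. [Resubstitution.]* Suppose that $\mathcal K(0)>0$ and $\mathcal K(t)\to0$ as $t\to\infty$, so that $h=0$ gives the unsmoothed rule. That rule minimizes the resubstitution error among all functions of $\boldsymbol\psi$. Hence every minimizer over $h\ge0$ follows the majority label at each value of $\boldsymbol\psi$ that has a strict majority.

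For $2\le\ell\le2^b$, let $\mathbf X$ be uniform on $\ell$ points with distinct vectors of predictions, and let $\eta\equiv3/4$. With probability at least $1/(4e)$, a given point is observed exactly once and has label 0. The selected rule therefore has $E\,\mathcal E\ge1/(8e)$, whatever $g$ is.

*Example B. [A fixed share of Bayes classifiers.]* Table 1 compares Example A with Theorem 1.

Table 1: Worst-case sample sizes, with rounded exponents and up to factors $2^{o(M)}$.

| $g/M$ | $\beta_\gamma$ | Resubstitution (lower bound) | Exponential kernel, best $h$ |
|---|---|---|---|
| 0.01 | 2.98 | $2^{0.99M}$ | $2^{0.92M}$ |
| 0.05 | 1.24 | $2^{0.95M}$ | $2^{0.60M}$ |
| 0.10 | 0.20 | $2^{0.90M}$ | $2^{0.12M}$ |

Since $\log C(\beta)=\beta/8-9\beta^2/128+O(\beta^3)$, one has $\Lambda(\gamma)\sim\frac89(1-8\gamma)$ as $\gamma\uparrow1/8$. By Theorem 2, the exponent of the best nonincreasing kernel is asymptotic to $\frac{32}{27}(1-8\gamma)^{3/2}$. For $\gamma$ close to $1/8$, the exponential kernel thus needs exponentially more data than (7), however it is tuned.

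*Example C. [More than logarithmically many classifiers.]* If $b-8g\sim b^\kappa$ with $1/2<\kappa<1$, then $\log\ell^*\sim\frac{32}{27}b^{(3\kappa-1)/2}$. For $\kappa=2/3$, the largest pool that can be combined has size of order $(\log\ell)^2$.

**Remarks.** (i) The lower bounds concern voting by Hamming distance. Selecting the individual classifier with the least empirical error needs only $O(\log M)$ observations for a fixed accuracy.

(ii) The requirement that the good classifiers equal $\psi_B$ strengthens the lower bounds, but it is a restriction in the upper bounds.

(iii) We do not determine the exact exponent of the best kernel for a fixed $\gamma<1/8$, or the sample size when $b-8g=O(\sqrt{b\log b})$. Theorem 2(ii) does not cover kernels that fail to be nonincreasing.

## 3 Appendix

Set aside $g$ classifiers equal to $\psi_B$, and call the vector $u(\mathbf x)\in\{0,1\}^b$ of the other predictions the *pattern* of $\mathbf x$. Write $|u-v|$ for the Hamming distance between patterns. The distance between $\boldsymbol\psi(\mathbf x)$ and $\boldsymbol\psi(\mathbf x')$ is $|u(\mathbf x)-u(\mathbf x')|$ if $\psi_B(\mathbf x)=\psi_B(\mathbf x')$, and exceeds this by $g$ otherwise. Let $S_r$ be the set of patterns with $r$ ones.

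For a fixed nonincreasing $w$ with values in $(0,1]$, put $K(u,v)=w(|u-v|)$ and $K\lambda(u)=\sum_vK(u,v)\lambda(v)$. For $f\ge0$, define

$$\Gamma(f)=\sup_\lambda\sum_u\frac{f(u)\lambda(u)}{K\lambda(u)},$$

where $\lambda$ ranges over the nonzero finite measures on $\{0,1\}^b$. Let

$$\Gamma_1=\max_v\Gamma\big(w(|\cdot-v|+g)\big),\qquad\Gamma_2=\Gamma(1),\qquad\Gamma_3=\max_v\Gamma\big(K(\cdot,v)^2\big).$$

Finally, let $e(S)$ be the minimum of $\pi'K\pi$ over the probability vectors $\pi$ supported on $S$. The following inequalities are proved at the end:

$$E\,\mathcal E(\phi_w)\le\Gamma_1+2\sqrt{\Gamma_2\Gamma_3/\ell}\quad\text{on }\mathcal P(g,b),\tag{8}$$

$$E\,\mathcal E(\phi_w)\le2\Gamma_1+12\,\Gamma_2/\ell\quad\text{on }\mathcal P_0(g,b),\tag{9}$$

$$\Gamma(f^2)\le f'K^{-1}f\quad\text{if $K$ is positive definite},\tag{10}$$

$$\Gamma(I_S)\le1/e(S).\tag{11}$$

In the lower bounds, we specify a problem by listing finitely many atoms with their masses, values of $\eta$, and patterns. The atoms are placed at distinct points. When the patterns are random, we bound the error averaged over them, so that some realization attains the bound. The point to be classified is called the *query*.

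**PROOF OF THEOREM 1**

Put $z(\beta)=C(\beta)-1$. By (3), $z(\beta)/\beta$ has a negative derivative and decreases from $1/8$ to $0$. Hence $\beta z'/(1+z)<z/(1+z)\le\log(1+z)$, so $\beta^{-1}\log C(\beta)$ decreases strictly between the same limits.

*Part (i).* Let $\rho=e^{-\beta}$. The matrix $K$ is the $b$-th tensor power of the positive definite matrix

$$K_1=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.$$

Taking $f=1$ and $f=K(\cdot,v)$ in (10) gives $\Gamma_2\le(2/(1+\rho))^b$ and $\Gamma_3\le1$.

To bound $\Gamma_1$, we may take $v=0$ by symmetry. Then $w(|u|+g)=\rho^gf(u)^2$, where $f$ is the tensor power of $f_1=(1,\sqrt\rho)'$. Since

$$f_1'K_1^{-1}f_1=\frac{1+\rho-2\rho^{3/2}}{1-\rho^2}=C(\beta),$$

(10) gives $\Gamma_1\le\rho^gC(\beta)^b$. Now (5) follows from (8).

*Part (ii).* Take $\beta$ slightly larger than $\beta_\gamma$.

*Part (iii).* Choose $\beta<\beta_\gamma$ so close to $\beta_\gamma$ that, with $\rho=e^{-\beta}$,

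$$\ell\Big(\frac{1+\rho}2\Big)^b\to0 .$$

We also have $(b+1)\rho^{-g}C(\beta)^{-b}\to0$.

The vector $K_1^{-1}f_1$ has positive entries. Its tensor power is therefore a measure $\lambda$, uniform on each $S_r$, with $K\lambda=f$ and $\sum_uf(u)^2\lambda(u)/K\lambda(u)=C(\beta)^b$. Some $S_r$ contributes at least $C(\beta)^b/(b+1)$ to this sum. Let $\theta=E\rho^{|U-U'|}$, where $U$ and $U'$ are independent and uniform on this $S_r$. Since $K\lambda\ge\lambda(S_r)\theta$ on $S_r$, and since $1/\theta\le\Gamma_2$, we obtain

$$\Big(\frac{1+\rho}2\Big)^b\le\theta\le(b+1)\rho^rC(\beta)^{-b}.\tag{12}$$

Consider the problem with the following three parts:

- mass $1/8$ spread uniformly over $S_r$, with $\eta=1$;
- mass $3/4$ at the pattern $0$, with $\eta=0$;
- mass $1/8$ shared equally by $\ell$ atoms with independent uniform patterns, with $\eta=3/4$.

Let the query come from the first part, and put $G(t)=\sum_{i:Y_i=1}e^{-t(d_i-r-g)}$. By (12), $EG(\beta)=o(\ell)$. With probability tending to one, therefore, $G(0)<\ell/2$, $G(\beta)<\ell/2$, and more than $\ell/2$ observations come from the second part. Those observations are at distance $r+g$ from the query. By convexity, $G(t)<\ell/2$ on $[0,\beta]$, so every $\phi^t$ with $t\le\beta$ misclassifies the query.

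Next, let the query come from the third part. With probability tending to $e^{-1/8}/32$, its atom is observed exactly once and has label 0. The sum of $\rho^{d_i}$ over the observations at other atoms has expectation at most $\ell((1+\rho)/2)^b=o(1)$. When this sum is below 1 and the preceding event occurs, every $\phi^t$ with $t\ge\beta$ assigns the query to class 0.

Let $Z_1$ be the contribution to (2) of the first-part atoms misclassified for all $t\le\beta$. Let $Z_2$ be that of the third-part atoms misclassified for all $t\ge\beta$. Then $Z_1,Z_2\le1/8$, $EZ_1\to1/8$, and $\liminf EZ_2\ge e^{-1/8}/512>1/600$. The result follows from

$$\inf_t\mathcal E(\phi^t)\ge\min(Z_1,Z_2)\ge Z_2-(1/8-Z_1).\qquad\square$$

**PROOF OF THEOREM 2**

Assumptions (A1) and (A2) say that $\Delta\downarrow0$ through positive values, not necessarily monotonically, and that $b\Delta^2/\log b\to\infty$. In particular, $b^ke^{-cb\Delta^2}\to0$ for all fixed $k$ and $c>0$. Below, $c$ denotes positive constants that depend only on $\delta$, inequalities are asserted for large $b$, and all $o(\cdot)$ terms are uniform. Put

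$$F(p)=2p(1-p),\qquad\sigma^2=\frac{9b}{64},\qquad A=\frac{b^2}{2\sigma^2}=\frac{32b}{9}.$$

Then $\Phi=4A\int\max(D,0)\,dt$, and

$$F(\tfrac14+y)=\tfrac38+y-2y^2=\tfrac14+y+\tfrac gb+D(y).\tag{13}$$

*Part (i).* Take $w$ from (7). Since $b\int s\,dt\le(1+4\delta)\Phi$, we have

$$\Gamma_3\le\Gamma_2\le1/\inf w\le e^{(1+4\delta)\Phi}.$$

By (8) and (9), it remains to show that $\Gamma_1\to0$. By symmetry and (11), $\Gamma_1\le\sum_{r=0}^bw(r+g)/e(S_r)$. It therefore suffices to prove, for every $r$, that

$$w(r+g)\le e^{-cb\Delta^2}e(S_r).\tag{14}$$

Write $p=r/b=1/4+y$ and $d_0=bF(p)$. In the variable $t=d/b-3/8$ of (7), the distances $d_0$ and $r+g$ correspond to $y-2y^2$ and $y-\Delta$, respectively. Let $U$ and $U'$ be independent, with any common law on $S_r$. Direct expansion gives

$$V:=d_0-|U-U'|=2\langle U-p\mathbf 1,\,U'-p\mathbf 1\rangle,\qquad\|U-p\mathbf 1\|^2=bp(1-p).\tag{15}$$

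Suppose first that $|y|>\sqrt\Delta$. By (15), $EV\ge0$. Markov's inequality then gives $P\{|U-U'|\le d_0+1\}\ge1/b$, so that $e(S_r)\ge w(d_0+1)/b$.

The interval $[d_0+1,r+g]$ has length $b(2y^2-\Delta)-1\ge by^2/2$. On it $|t|\le3|y|$, and hence $s(t)\ge\delta\Delta^2/y^2$. Thus $w(r+g)\le e^{-\delta b\Delta^2/2}w(d_0+1)$, which proves (14).

Now suppose that $|y|\le\sqrt\Delta$, and put $s_0=s(y)$. Then $s_0$ is of exact order $\Delta$. The function $s$ has Lipschitz constant $O(\sqrt\Delta)$, so $s(t)=(1+o(1))s_0$ for $|t-y|\le2\Delta^{3/4}$. Consequently,

$$\log\frac{w(r+g)}{w(d_0)}=b\,s_0D(y)+o(b\Delta^2).$$

We show below that

$$\log\frac{e(S_r)}{w(d_0)}\ge\frac{s_0^2\sigma^2}{2}-o(b\Delta^2).\tag{16}$$

Subtracting, and using (7), we find

$$\log\frac{w(r+g)}{e(S_r)}\le b\,s_0\Big\{D(y)-\frac{9s_0}{128}\Big\}+o(b\Delta^2)\le-\frac{b\,s_0\delta\Delta}{2}+o(b\Delta^2).$$

This proves (14) in the remaining case.

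*Part (ii).* We construct one problem on which all monotone rules fail together.

*The tree.* Fix a small $\delta\in(0,1/2)$ and put $a=\sqrt{(1-\delta)\Delta/2}$, so that $D\ge\delta\Delta$ on $[-a,a]$. Let $r=\lceil b(1/4-a)\rceil$, and define $q_k$ by

$$1-2q_k=(1-2r/b)(1-2/b)^k .$$

Let $J$ be the largest $k$ with $q_k\le1/4+a$. The increments of $q_k$ up to this point lie in $[1/(3b),1/b]$, so $J\le6ab=o(b)$. For $j=0,\dots,J$, put

$$p_j=q_{J-j},\qquad y_j=p_j-\tfrac14,\qquad\varphi_j=4A(1-\delta)\int_{y_j}^{y_0}D(t)\,dt,\qquad N_j=2^{\lfloor\varphi_j/\log2\rfloor}.$$

The $y_j$ decrease from $a+O(1/b)$ to $-a+O(1/b)$. We may therefore choose $\delta$ so that $\log N_J\ge(1-\tau/2)\Phi$.

Take a rooted tree with $N_j$ nodes at level $j$, in which each node at level $j<J$ has $N_{j+1}/N_j$ children. The root has pattern $0$. Independently for each child, its pattern is obtained by flipping one uniformly chosen coordinate of its parent's pattern.

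The distribution has four parts.

- *Signal points* have total mass $1/5$ and $\eta=1$. Such a point is generated by choosing a uniform leaf and adding to its pattern, modulo 2, a uniform element of $S_r$.
- A *hub* at the root has mass $2/5$ and $\eta=0$.
- Each node at level $j\ge1$ carries a hub with the pattern of that node, mass $1/(5JN_j)$, and $\eta=0$.
- An *extra atom* has pattern $0$ and mass $1/5$. It has $\eta=0$ in the noiseless case and $\eta=1/2+1/\ell$ in the general case.

Let the query be a signal point, and put $H(d)=\sum_{i:d_i\le d}(2Y_i-1)$. With $w(M+1)=0$, summation by parts gives

$$\sum_i(2Y_i-1)w(d_i)=\sum_{d=0}^M\{w(d)-w(d+1)\}H(d).$$

Hence every monotone rule misclassifies the query on the event

$$\Omega=\{H(d)<0\text{ for every }d\ge\min_id_i\}.$$

It suffices to show that $P(\Omega)\to1$ in the noiseless case, and that $\liminf P(\Omega)\ge1/2$ in the general case.

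*Distances.* Put $\varepsilon=\delta^2/8$ and $T_j=bp_j+g+\varepsilon b\Delta$. The query's pattern differs from that of its level $j$ ancestor by a uniform element of $S_r$ followed by $J-j$ random flips. Each flip multiplies the expectation of $b-2|\cdot|$ by $1-2/b$, so the mean distance between these patterns is $bp_j$.

Changing one flip changes the distance by at most 2. By the bounded differences inequality (McDiarmid, 1989), the probability of exceeding the mean by $\varepsilon b\Delta$ is at most $\exp\{-\varepsilon^2b^2\Delta^2/(2J)\}\le e^{-cb\Delta^2}$. With probability tending to one, therefore, the hub of the query's level $j$ ancestor is within distance $T_j$ of the query, for all $j$.

Let $W_j$ be the distance between two independently generated signal points, given that the last common ancestor of their leaves is at level $j$. The randomness of the tree is included here. We show below that

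$$P\{W_j\le bF(p_j)-bz\}\le\exp\{-(1-o(1))Az^2\},\qquad0\le z\le2\sqrt\Delta .\tag{17}$$

We claim that, for all $1\le k\le J$ and $0\le j\le J$,

$$\varphi_k-\varphi_j+\log P\{W_j\le T_{k-1}\}\le-cb\Delta^2 .\tag{18}$$

Write $z=y_j-y_k$ and $D_j=D(y_j)\ge\delta\Delta$. By (13) and $T_{k-1}\le T_k+1$,

$$bF(p_j)-T_{k-1}\ge b(z+D_j-2\varepsilon\Delta)\ge b\{z+(1-\delta/4)D_j\}.$$

Suppose that $z\ge0$. Since $|D'|\le4a$ on $[-a,a]$,

$$\varphi_k-\varphi_j\le4A(1-\delta)(zD_j+2az^2)\le A(1-\delta+8a)(z+D_j)^2 .$$

By (17), the logarithm in (18) is at most $-A(1-\delta/2-o(1))(z+D_j)^2$. The sum is at most $-A\delta D_j^2/3$, as required.

Suppose that $z<0$. Then $\varphi_k-\varphi_j\le-4A(1-\delta)\delta\Delta|z|$, which gives (18) if $|z|\ge\delta\Delta/2$. Otherwise $z+(1-\delta/4)D_j\ge\delta\Delta/4$, and (18) follows from (17).

*Counts.* Given the tree and the query, let $m_k$ be the mass of the signal points within distance $T_{k-1}$ of the query. Two uniform leaves share their level $j$ ancestor with probability $1/N_j$. Thus (18) yields

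$$Em_k\le\sum_{j=0}^JN_j^{-1}P\{W_j\le T_{k-1}\}\le b^{-4}/N_k .\tag{19}$$

Let $n_k$ be the number of observations among these signal points, and let $n_k'$ be the number at the hub of the query's level $k$ ancestor. Given the tree, the query and $n_k+n_k'$, the count $n_k$ is binomial with success probability at most $5JN_km_k$. By Markov's inequality and (19),

$$P\{n_k\ge\max(n_k',1)\}\le10JN_k\,Em_k\le10Jb^{-4}.$$

The sum of these bounds over $k$ tends to zero. Also, with probability tending to one, the root hub receives more observations than all signal points together.

We apply these facts on each interval $[T_k,T_{k-1})$ and on $[T_0,\infty)$. With probability tending to one, for every $d\ge T_J$, the signal observations within distance $d$ are either absent or outnumbered by the hub observations within distance $d$. It remains to treat $d<T_J$, where the number of signal observations is at most $n_J$.

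In the noiseless case $\ell\le N_J$. By (19), $En_J\le b^{-4}$, and so $P(\Omega)\to1$.

In the general case $\ell\le N_J^2$. By (19), $n_J\le\sqrt\ell/b$ with probability tending to one. The extra atom now has $\psi_B=1$, so it lies within distance $T_0-g$ of the query on the event established above. By the central limit theorem, the sum of $2Y_i-1$ over the observations at this atom is less than $-\sqrt\ell/b$ with probability tending to $1/2$. On these events, $H(d)<0$ for every $d\ge T_0-g$.

Finally, $bF(p_j)-(T_0-g)\ge g-2ab\ge b\sqrt\Delta$ for all $j$. By (17), the probability that some signal observation is within distance $T_0-g$ is at most $\ell\exp\{-(1-o(1))A\Delta\}$. This tends to zero because $\log\ell\le2\Phi=o(b\Delta)$. At these smaller distances, only hubs and the extra atom remain, and they contribute negatively. Hence $\liminf P(\Omega)\ge1/2$. $\square$

**PROOF OF COROLLARY 1**

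The first assertion is immediate from Theorem 2. Since it holds along every sequence satisfying (A1) and (A2), there are $\Delta_0\in(0,1/8)$ and $c_3>0$ such that $\Phi\le\log\ell^*\le3\Phi$ whenever $\Delta\le\Delta_0$ and $b-8g\ge c_3\sqrt{b\log b}$.

If $\Delta>\Delta_0$, then $\Phi$ is of exact order $b$. Taking $\beta$ large in (5) gives $\ell^*\le6400\cdot2^b$. For the lower bound, increase $g$ with $M$ fixed until $\Delta\in[\Delta_0/2,\Delta_0]$. This shrinks $\mathcal P(g,b)$, and the preceding case applies once $b$ is large. Enlarging $c_3$ excludes small $b$. $\square$

**PROOF OF (8) AND (9)**

Let $\nu_y$ be the image under $u(\cdot)$ of the measure $|2\eta-1|I\{\psi_B=y\}\,d\mu$. For a query with $\psi_B=y$ and pattern $u$, put

$$Q=K\nu_y(u),\qquad R=\sum_vw(|u-v|+g)\,\nu_{1-y}(v),\qquad L=EK(u,u(\mathbf X))^2 .$$

The score $(2y-1)\ell^{-1}\sum_i(2Y_i-1)w(d_i)$ has mean $Q-R$ and variance at most $L/\ell$. An error requires this score to be nonpositive, so its probability is at most $(R+\sqrt{L/\ell})/Q$.

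We integrate against $\nu_y$. Interchanging sums gives $\int R/Q\,d\nu_y\le\Gamma_1\nu_{1-y}(\{0,1\}^b)$ and $\int L/Q\,d\nu_y\le\Gamma_3$. Also $\int1/Q\,d\nu_y\le\Gamma_2$. The Cauchy–Schwarz inequality and summation over $y$ give (8).

On $\mathcal P_0(g,b)$, the variance is at most $(Q+R)/\ell$. If $R\le Q/2$, Chebyshev's inequality bounds the error probability by $6/(\ell Q)$. In all cases it is at most $2R/Q+6/(\ell Q)$, and integration gives (9). $\square$

**PROOF OF (10) AND (11)**

Fix $\lambda$, and put $t=f/K\lambda$, $\pi=t\lambda$ and $Z=\sum_uf(u)^2\lambda(u)/K\lambda(u)$. Then $f'\pi=Z$. Since $K$ is symmetric and nonnegative, and $2t(u)t(v)\le t(u)^2+t(v)^2$,

$$\pi'K\pi\le\sum_ut(u)^2\lambda(u)K\lambda(u)=Z .$$

If $K$ is positive definite, then $Z^2\le(f'K^{-1}f)(\pi'K\pi)\le(f'K^{-1}f)Z$, which is (10). If $f=I_S$, then $\pi$ is supported on $S$ and has mass $Z$. Hence $Z^2e(S)\le Z$, which is (11). $\square$

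**PROOF OF (16)**

Put $L=b\Delta^{3/4}$. By the local estimate of $s$, there is an $s_1=(1-o(1))s_0$ such that

$$w(d_0-x)\ge w(d_0)e^{s_1\min(x,L)},\qquad0\le x\le d_0 .$$

Let $k$ be an even integer with $k=s_1^2\sigma^2+O(1)$. It is of exact order $b\Delta^2$, so $k=o(b)$ and $\log b=o(k)$. We have

$$x^k\le\Big(\frac{k}{es_1}\Big)^ke^{s_1\min(x,L)},\qquad0\le x\le b .$$

For $x\le L$, this follows by maximizing $x^ke^{-s_1x}$. For $x>L$, it follows from $k\log(es_1b/k)=O(b\Delta^2\log(1/\Delta))=o(s_1L)$. With $V$ as in (15), we conclude that

$$E\,w(|U-U'|)\ge w(d_0)\Big(\frac{es_1}{k}\Big)^kE\max(V,0)^k .\tag{20}$$

For iid unit vectors $\xi,\xi'\in\mathbb R^b$, one has $E\langle\xi,\xi'\rangle^j=\|E\xi^{\otimes j}\|^2\ge0$ for every $j\ge1$. If $\omega$ is uniform on the unit sphere, then

$$\langle E\xi^{\otimes k},E\omega^{\otimes k}\rangle=\|E\omega^{\otimes k}\|^2=\frac{(k-1)!!}{b(b+2)\cdots(b+k-2)} .$$

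By Cauchy–Schwarz, this number is a lower bound for $E\langle\xi,\xi'\rangle^k$; this is Sidelnikov's inequality. Since $p=1/4+o(1)$, (15) and Stirling's formula give

$$EV^{k+1}\ge0,\qquad EV^k\ge(k\sigma^2/e)^{k/2}e^{-o(k)} .$$

Moreover, $|V|\le b/2$, so $V^k(V+1)\le1+b\max(V,0)^k$. Therefore $E\max(V,0)^k\ge(EV^k-1)/b$. Substitution in (20) yields

$$E\,w(|U-U'|)\ge w(d_0)\Big(\frac{es_1^2\sigma^2}{k}\Big)^{k/2}e^{-o(k)}=w(d_0)\,e^{k/2-o(k)} .$$

The law of $U$ on $S_r$ was arbitrary, so (16) follows. $\square$

**PROOF OF (17)**

Let $W$ be the distance between two independent uniform elements of $S_r$. The variable $W_j$ is the number of ones in their sum modulo 2, after $2(J-j)$ independent random flips. Hence its conditional mean given the two elements is $b/2+\kappa(W-b/2)$, where $\kappa=(1-2/b)^{2(J-j)}\in[0,1]$. It follows that $EW_j=bF(p_j)$.

By the bounded differences argument, the conditional moment generating function of $W_j$ about this conditional mean is at most $e^{t^2J}$.

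The variable $r-W/2$ is hypergeometric, and

$$\operatorname{Var}W=\frac{4r^2(b-r)^2}{b^2(b-1)}=(1+o(1))\sigma^2 .$$

Every hypergeometric variable has the law of a sum $B$ of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Such a sum satisfies $\log Ee^{t(B-EB)}\le(e^{|t|}-1-|t|)\operatorname{Var}B$. Since $J=o(b)$, we obtain, uniformly for $|t|=O(\sqrt\Delta)$,

$$\log Ee^{t(W_j-EW_j)}\le(1+o(1))\,t^2\sigma^2/2 .$$

Markov's inequality with $t=-bz/\sigma^2$ gives (17). $\square$
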